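# Testable Implications of Nonparametric Instrumental Quantile Regression with Continuous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental quantile regression rests on two conditions: the outcome increases in a scalar disturbance, and the disturbance is independent of the instrument. This paper determines what these conditions imply for the data when the regressor has no atoms and the outcome has a continuous, locally bounded conditional density. For an instrument with finitely many values, the model holds if and only if a single mean restriction has a solution that is strictly increasing in the outcome. This in turn is equivalent to the absence of a stochastic dominance pattern. The structural function can then be chosen infinitely differentiable in the regressor, and such solutions are weakly dense in a set defined by linear constraints. In particular, a relevant binary instrument never refutes the model. For general instruments, every distribution is a total variation limit of correctly specified ones, provided regressor and instrument have a joint density relative to the product of their marginals. A bound on the degree of endogeneity restores testability, and a linear program describes exactly what can then be detected. If the conditional law of the observables is Hölder continuous in the regressor, with known constant and order at most one, the sample program gives a test with finite sample size control and the optimal separation exponent.

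*Keywords:* Nonseparable model, instrumental variable, sharp testable implication, purification, linear programming, minimax testing.

## 1 Introduction

Nonseparable models allow the effect of an endogenous regressor to vary with unobserved characteristics. A leading example relates a scalar outcome $Y$, regressors $Z$ and instruments $W$ through

$$Y=\varphi(Z,V),\tag{1.1}$$

where

- *(a.1)* $V$ and $W$ are independent,
- *(a.2)* $\varphi(z,\cdot)$ is strictly increasing for every $z$, and
- *(a.3)* $V$ is uniform on $(0,1)$.

The first stage is unrestricted. These conditions give the instrumental quantile restrictions of Chernozhukov and Hansen (2005),

$$\mathbb P(Y\le\varphi(Z,q)\mid W)=q\qquad\text{for all }0<q<1.\tag{1.2}$$

Nonparametric estimators based on (1.2) are due to Horowitz and Lee (2007) and Chen and Pouzo (2012), among others.

Breunig (2020) proposed a specification test for this model. His null hypothesis also places every $\varphi(\cdot,q)$ in a Sobolev ball of fixed radius. Ai, Chen and Wu (2026) obtain adaptive and nearly minimax tests of restrictions at one quantile, again within a fixed Sobolev ball. A rejection may therefore reflect the ball rather than the economic conditions. This paper asks which distributions contradict *(a.1)–(a.3)* themselves.

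We assume that $Z$ has no atoms and that $Y$ has a continuous, locally bounded conditional density. There are three results.

First, for an instrument with finitely many values we give a necessary and sufficient condition. The model fails exactly when two mixtures of instrument values produce the same law of $Z$ but distinct, stochastically ordered laws of $Y$ given $Z$. Equivalently, the model holds exactly when $\mathbb E[h(Y,Z)\mid W]=0$ for some integrable $h$ that is strictly increasing in $Y$. The continuum of nonlinear restrictions thus has the same content as one linear restriction. Requiring $\varphi$ to be infinitely differentiable in $z$ adds nothing. The theorem also covers any finite set of functions of a continuous instrument, which is what a sieve statistic uses.

Second, these smooth solutions are weakly dense in a convex set defined by linear constraints. For discrete instruments, sharp bounds on averaged counterfactual distributions are therefore values of linear programs. For general instruments, under a domination condition, we obtain the total variation closure of the model under any positive bound on the degree of endogeneity. Without a bound, the closure contains every distribution that meets our assumptions.

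Third, we test the model under such a bound. The statistic solves a linear program, and the test needs no smoothness, identification or curvature condition on $\varphi$. It maintains a known Hölder condition of order $s\le1$ on the observable distribution. Its separation rate is $n^{-s/(2s+d_z)}$, where $d_z$ is the dimension of $Z$. For bounds strictly between exogeneity and no restriction, this exponent is optimal.

The closest impossibility result is due to Gunsilius (2021). He shows that instrument validity is untestable with a continuous treatment when the structural equations are unrestricted. Here the outcome equation must be strictly monotone in one scalar, and the answer is no longer that anything is possible. Horowitz (2012) explains why specification tests in instrumental mean regression need smoothness restrictions. Chen and Santos (2018) characterize overidentification locally, around a correctly specified law, whereas our results are global. Chernozhukov and Hansen (2013) describe the identified set implicitly through (1.2). For binary treatments, see Kitagawa (2015) on instrument validity, and Dong and Shen (2018) and Frandsen and Lefgren (2018) on rank similarity. Olivas-Martinez and Tchetgen Tchetgen (2026) test the compatibility of an instrument with a bound on confounding, also for a binary treatment.

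Our proofs use the classical idea that an atomless variable can replace randomization (Dvoretzky, Wald and Wolfowitz, 1951; Warga, 1972). That idea preserves finitely many equations and produces measurable solutions. We need a continuum of exact equations, solved by smooth, strictly ordered functions whose graphs cover the data. We achieve this by alternating rapid oscillation with small corrections, in the spirit of convex integration (Gromov, 1986). The key step is Lemma A.6. The passage from total variation closure to nontestability follows Romano (2004) and Canay, Santos and Shaikh (2013).

Section 2 characterizes the testable implications. Section 3 develops the test, and Section 4 concludes. The appendix contains the proofs.

## 2 The testable implications and their characterization

We begin with finitely many instrument functions and then pass to general instruments.

### 2.1 Definition of a solution

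Let $P$ be the law of $(Y,Z,W)\in\mathbb R\times\mathbb R^{d_z}\times\mathbb R^{d_w}$. A *structural function* is a Borel function $\varphi:\mathbb R^{d_z}\times(0,1)\to\mathbb R$ satisfying *(a.2)*. Let $\mathcal S$ be the set of bounded, infinitely differentiable functions on $\mathbb R^{d_z}$ whose derivatives are all bounded. We call $\varphi$ *smooth* if $\varphi(\cdot,q)\in\mathcal S$, with each of these bounds uniform over $q$ in compact subsets of $(0,1)$.

Fix a vector $f=(f_1,\dots,f_m)^\top$ of integrable functions with $\mathbb Ef(W)=0$. A structural function is a *solution* if $Y=\varphi(Z,V)$ almost surely for a uniform variable $V$, and

$$\mathbb E\big[f(W)\big(1\{Y\le\varphi(Z,q)\}-q\big)\big]=0\qquad\text{for all }0<q<1.\tag{2.1}$$

Suppose $W$ has finitely many values and $f$ consists of their centered indicators. Then the solutions are exactly the functions for which $P$ satisfies (1.1) and *(a.1)–(a.3)*. For continuous $W$, the equations (2.1) are the population moments of a sieve test.

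### 2.2 Assumptions and notation

**Assumption 1.** *(i) The law $P_Z$ of $Z$ has no atoms. (ii) $Y$ has a conditional density $p(y\mid z,w)$ that is continuous in $y$ and bounded on $\{|y|\le M\}$, uniformly in $(z,w)$, for every $M$.*

Part (i) holds as soon as one regressor is continuously distributed. No regularity in $z$ or $w$ is imposed. An outcome with values in an open interval is covered after a smooth increasing transformation. The solutions we construct then take values in that interval.

**Assumption 2.** *The law of $(Z,W)$ is absolutely continuous with respect to $P_Z\otimes P_W$.*

Assumption 2 is used only in Section 2.5. It allows $Z$ and $W$ to share discrete components, but not continuous ones.

Define

$$G(y,z)=\mathbb E[f(W)1\{Y\le y\}\mid Z=z].$$

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for the total variation distance. For $0<s\le1$ and $L>0$, let $\mathcal P(s,L)$ be the set of laws with $Z\in[0,1]^{d_z}$ and

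$$\|P_{YW|Z=z}-P_{YW|Z=z'}\|\le L|z-z'|_\infty^s\qquad\text{for all }z,z'.$$

### 2.3 Existence of a solution

The following theorem is our main result.

**Theorem 2.1.** *Under Assumption 1 the following statements are equivalent.*

*(i) There is a smooth solution.*

*(ii) There is a solution.*

*(iii) There is a Borel function $h(y,z)$, strictly increasing in $y$, such that $f(W)h(Y,Z)$ is integrable with mean zero.*

*(iv) For every $\lambda\in\mathbb R^m$,*

$$\lambda\cdot G(y,Z)\le0\ \text{ a.s. for all }y\quad\Longrightarrow\quad\lambda\cdot G(y,Z)=0\ \text{ a.s. for all }y.\tag{2.2}$$

*If the conditional density is positive, the solution in (i) can also be chosen continuously differentiable in $q$, with positive derivative.*

Letting $y\to\infty$ in the premise of (2.2) gives $\mathbb E[\lambda\cdot f(W)\mid Z]\le0$. This variable has mean zero, so it vanishes. Hence only a function of the instrument that is mean independent of $Z$ can violate (2.2).

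**Corollary 2.2.** *Let Assumption 1 hold.*

*(i) Let $W$ have finitely many values. The model (1.1) with (a.1)–(a.3) fails if and only if there are two distinct mixtures $Q_1,Q_2$ of the laws $P_{YZ|W=w}$ that have the same $Z$-marginal and satisfy*

$$Q_1(Y\le y\mid Z)\le Q_2(Y\le y\mid Z)\quad\text{a.s. for all }y.$$

*Otherwise it holds with a smooth structural function. This is always the case if the laws $P_{Z|W=w}$ are linearly independent.*

*(ii) For arbitrary $W$, a smooth solution exists whenever the coordinates of $\mathbb E[f(W)\mid Z]$ are linearly independent.*

For a binary instrument, linear independence just means $P_{Z|W=0}\ne P_{Z|W=1}$. The model then fits exactly, however large the direct effect of the instrument and whatever the true dimension of heterogeneity.

**Remark 2.1 (Sieve statistics).** The Gaussian copula first stage in the simulations of Breunig (2020) makes $\mathbb E[\,\cdot\mid Z]$ injective on $L^2(P_W)$. Combine it with any outcome satisfying Assumption 1. For every finite number of basis functions, Corollary 2.2(ii) gives a smooth, strictly monotone $\varphi$ at which the population version of his integrated statistic is zero. The derivatives of $\varphi$ may grow with $m$ and as $q$ approaches $0$ or $1$. There is thus no conflict with consistency for a fixed Sobolev radius. □

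**Remark 2.2 (Mean regression).** Suppose $W$ has finitely many values and $Y=g_0(Z)+U$ with $\mathbb E[U\mid W]=0$. Then (iii) holds with $h(y,z)=y-g_0(z)$. Under Assumption 1, every such law also satisfies the nonseparable model with full independence, whatever the heteroskedasticity of $U$. The two structural functions need not be related. □

### 2.4 Convexity of the set of solutions

Let $\mathcal K$ be the set of Borel functions $K(y,z,q)\in[0,1]$ that are nonincreasing in $y$ and nondecreasing in $q$. We call them *kernels*. A structural function defines the kernel $K_\varphi=1\{y\le\varphi(z,q)\}$. The kernel of a solution belongs to the convex set

$$\mathcal K_f=\big\{K\in\mathcal K:\ \mathbb EK(Y,Z,q)=q,\ \ \mathbb E[f(W)K(Y,Z,q)]=0\ \text{ for all }q\big\}.$$

This set always contains $K\equiv q$, even if there is no solution. Once one solution exists, the smooth solutions are weakly dense in it. Let $\mu=dy\otimes P_Z\otimes dq$.

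**Theorem 2.3.** *Let Assumption 1 and (2.2) hold. For every finite vector $\psi$ of $\mu$-integrable functions, the sets*

$$\Big\{\int\psi K_\varphi\,d\mu:\ \varphi\text{ is a smooth solution}\Big\}\quad\text{and}\quad\Big\{\int\psi K\,d\mu:\ K\in\mathcal K_f\Big\}$$

*have the same closure.*

The integral $\int_0^1K_\varphi(y,z,q)\,dq$ equals $\mathbb P(\varphi(z,V)\ge y)$, the counterfactual survival function at $z$. Consider any finite collection of its averages with integrable weights. For an instrument with finitely many values, their identified set has convex closure. Its support function is the value of a linear program over $\mathcal K_f$.

### 2.5 Testability with general instruments

We measure endogeneity by

$$\xi(V\mid Z)=6\int_0^1\mathbb E\big[(\mathbb P(V\le q\mid Z)-q)^2\big]dq\in[0,1].$$

This is the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Azadkia and Chatterjee (2021). It is zero when $V$ is independent of $Z$, and one when $V$ is a function of $Z$.

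Let $\mathcal M(x)$ be the set of laws generated by (1.1) and *(a.1)–(a.3)* with $\xi(V\mid Z)\le x$. Then $\mathcal M(1)$ is the whole model, while $\mathcal M(0)$ adds exogeneity at all quantiles. The family connects the specification and exogeneity questions of Breunig (2020).

For any law $P$, define the centered conditional rank and an affine functional of $K$ by

$$r_P(y,z)=\tfrac12\big\{P(Y<y\mid Z=z)-P(Y>y\mid Z=z)\big\},$$

$$\xi_P(K)=1+12\int_0^1\mathbb E[r_P(Y,Z)K(Y,Z,q)]\,dq.$$

For a lower half-line $A$ and $\pi_A=P(Y\in A\mid Z)$, symmetry gives

$$\mathbb E[r_P(Y,Z)1\{Y\in A\}\mid Z]=-\tfrac12\pi_A(1-\pi_A).\tag{2.3}$$

It follows that $\xi_P(K_\varphi)=\xi(V\mid Z)$ whenever $Y=\varphi(Z,V)$ with $V$ uniform. Consider the linear program

$$\xi^*(P)=\inf\big\{\xi_P(K):\ K\in\mathcal K,\ \ \mathbb E[K(Y,Z,q)\mid W]=q\text{ for all }q\big\}.\tag{2.4}$$

The kernel $K\equiv q$ is feasible, so $\xi^*(P)\le1$.

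**Theorem 2.4.** *Let Assumptions 1 and 2 hold, and let $0<x\le1$.*

*(i) $P$ is a total variation limit of laws in $\mathcal M(x)$ if and only if $\xi^*(P)\le x$. In particular, $P$ is always a limit of laws in $\mathcal M(1)$.*

*(ii) Suppose $\xi^*(P)<x$ or $x=1$. The approximating laws can be chosen with smooth structural functions and with the same marginals $P_{YZ}$ and $P_W$. If also $P\in\mathcal P(s,L')$ for some $L'<L$, they can be chosen in $\mathcal P(s,L)$.*

Since $\|P^{\otimes n}-Q^{\otimes n}\|\le n\|P-Q\|$, a test of level $\alpha$ on $\mathcal M(x)$ has power at most $\alpha$ at every such limit $P$, for every sample size. For $x=1$ this covers all laws satisfying the two assumptions. By part (ii), a maintained Hölder condition on the observables does not help against laws that satisfy it with slack.

**Remark 2.3 (The role of the radius).** Replace a smooth $\varphi(z,q)$ by $\varphi(z,\sigma(q))$. Here $\sigma$ is strictly increasing, has values in $[\varepsilon/2,1-\varepsilon/2]$, and is the identity on $[\varepsilon,1-\varepsilon]$. The law moves by at most $2\varepsilon$, and every $z$-derivative becomes bounded uniformly in $q$. For bounded $Z$, the union over all radii of the null hypotheses in Breunig (2020) therefore has every law of Theorem 2.4 in its closure. A test valid on that whole union has no power against these laws. □

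The program (2.4) again reduces to a mean restriction, now up to a factor of two. Let $\kappa(P)$ be the supremum of $12\,\mathbb E[r_P(Y,Z)h(Y,Z)]$ over Borel functions $h\in[0,1]$ that are nondecreasing in $y$ and satisfy $\mathbb E[h(Y,Z)\mid W]=1/2$.

**Proposition 2.5.** *For every law $P$,*

$$\kappa(P)/2\le1-\xi^*(P)\le\kappa(P).$$

*Moreover, $\xi^*(P)<1$ if and only if $\mathbb E[h(Y,Z)\mid W]=0$ for some bounded $h$, nondecreasing in $y$, such that $h(Y,Z)$ is not almost surely a function of $Z$.*

**Example 2.1 (Gaussian design).** Let $(Y,Z,W)$ be nondegenerate normal, with $Z$ scalar and correlated with $W$.

Suppose first that $U=Y-\beta Z$ is uncorrelated with $W$ for some $\beta$. Put $S=Z-\mathbb E[Z\mid U]$, so that $U$ is independent of $(S,W)$. By completeness of the normal location family, the constraint in (2.4) becomes $\mathbb E[K\mid S]=q$. Given $S$, the rank $r_P$ increases in $U$. By the Neyman–Pearson lemma, the kernel $1\{U\le F_U^{-1}(q)\}$ is optimal. So $\xi^*(P)$ is the endogeneity of the linear model.

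If no such $\beta$ exists, the normal location family of $(Y,Z)$ given $W$ is complete. Then $K=q$ almost surely and $\xi^*(P)=1$. This law is a limit of correctly specified laws without being one, so the closure in Theorem 2.4 cannot be dropped. □

## 3 Extensions

We now turn (2.4) into a test. An independent sample $(Y_i,Z_i,W_i)$, $1\le i\le n$, is drawn from $P\in\mathcal P(s,L)$, with $s$ and $L$ known. Assumptions 1 and 2 are not imposed.

### 3.1 Testing under a bound on endogeneity

We measure the departure from $\mathcal M(x)$ by

$$\Delta_x(P)=\inf_{K\in\mathcal K}\max\Big\{\sup_{q,w}\big|\mathbb E[(K(Y,Z,q)-q)1\{W\le w\}]\big|,\ \frac{\xi_P(K)-x}{6}\Big\}.\tag{3.1}$$

By Lemma A.7, $\Delta_x(P)=0$ if and only if $\xi^*(P)\le x$.

Divide $[0,1]^{d_z}$ into cubes $C$ of side $1/\ell$, where $\ell=\lceil n^{1/(2s+d_z)}\rceil$. Let $2\hat r_i$ be the average of $\operatorname{sgn}(Y_i-Y_{i'})$ over the observations $i'$ in the cube of $Z_i$. Consider arrays $0=K_{i0}\le K_{i1}\le\dots\le K_{in}=1$ with $K_{ij}\ge K_{i'j}$ whenever $Z_i$ and $Z_{i'}$ share a cube and $Y_i\le Y_{i'}$. The statistic $T_n(x)$ is the smallest $t$ for which such an array satisfies

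$$\max_{j,w}\Big|\frac1n\sum_i\Big(K_{ij}-\frac jn\Big)1\{W_i\le w\}\Big|\le t,\qquad1+\frac{12}{n^2}\sum_{i,j}\hat r_iK_{ij}\le x+6t.$$

For fixed $d_w$, this is a linear program of polynomial size. With independent uniform random signs $\epsilon_i$, put

$$\hat D=\sum_C\sup_{y,w}\Big|\frac1n\sum_i\epsilon_i1\{Y_i\le y,\,Z_i\in C,\,W_i\le w\}\Big|,$$

$$c_n=L\ell^{-s}+4\hat D+9\sqrt{\log(1/\alpha)/n}+1/n.$$

The test rejects $\mathcal M(x)$ when $T_n(x)>c_n$.

**Theorem 3.1.** *For every $n$, $\alpha\in(0,1)$ and $P\in\mathcal P(s,L)$,*

$$\mathbb P\Big(\sup_{0\le x\le1}|T_n(x)-\Delta_x(P)|>c_n\Big)\le\alpha.$$

*Hence the test has level $\alpha$ on $\mathcal M(x)\cap\mathcal P(s,L)$. If $\xi^*(P)>x$, then*

$$\mathbb P(T_n(x)\le c_n)\le C_0\,n^{-s/(2s+d_z)}/\Delta_x(P),$$

*where $C_0$ depends only on $(s,L,d_z,d_w,\alpha)$.*

Inverting the test gives a lower confidence bound for the degree of endogeneity. The test is consistent whenever $\xi^*(P)>x$. When $\xi^*(P)<x$, no valid test has power under the conditions of Theorem 2.4(ii).

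### 3.2 Optimality of the separation exponent

**Theorem 3.2.** *Let $0<x<1$ and $\gamma>s/(2s+d_z)$. Every sequence of tests of level $\alpha$ on $\mathcal M(x)\cap\mathcal P(s,L)$ satisfies*

$$\limsup_{n\to\infty}\ \inf\big\{\mathbb P_P(\text{reject}):\ P\in\mathcal P(s,L),\ \Delta_x(P)\ge n^{-\gamma}\big\}\le\alpha.$$

The two theorems determine the exponent of the minimax rate. They leave subpolynomial factors open, and the constants in $c_n$ are conservative.

## 4 Conclusion

Under Assumption 1 and with a finitely valued instrument, monotonicity and instrument validity rule out one stochastic dominance pattern and nothing else. With general instruments satisfying Assumption 2, they cannot be rejected statistically on their own. Power must come from an additional restriction. A fixed Sobolev radius is one such restriction. A bound on endogeneity is another, and its implications are described exactly by a linear program. Shared continuous covariates in Theorem 2.4 and smoothness $s>1$ in Section 3 are not covered here.

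## A Appendix

### A.1 Proofs of Section 2

Under Assumption 1, $G(\cdot,z)$ extends continuously to $[-\infty,\infty]$ and has the continuous derivative

$$g(y,z)=\mathbb E[f(W)p(y\mid z,W)\mid Z=z].$$

Let $\bar f(z)=\mathbb E[|f(W)|\mid Z=z]$. Then $|G|\le\bar f$, and $|g|$ is bounded by a multiple of $\bar f$ on bounded sets of $y$. For Borel $a:\mathbb R^{d_z}\to[-\infty,\infty]$, put

$$\Pi(a)=\mathbb EG(a(Z),Z)=\mathbb E[f(W)1\{Y\le a(Z)\}].$$

By dominated convergence, $\Pi$ is continuous under almost sure convergence. It is continuously differentiable along finite-dimensional $C^1$ families in $\mathcal S$, with derivative $u\mapsto\mathbb E[g(a(Z),Z)u(Z)]$. Write $a\prec b$ if $\inf_z(b(z)-a(z))>0$.

A *mixture* is a finite family of functions $c_i\in\mathcal S$ with weights $p_i>0$ summing to one. It is *balanced* if $\sum_ip_i\Pi(c_i)=0$. It is *spanning* if

$$\sum_ip_i\,\mathbb E\big(\lambda\cdot g(c_i(Z),Z)\big)_+>0\qquad\text{for all }\lambda\ne0.$$

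A single function in $\mathcal S$ is *regular* if it is balanced and spanning. A *path* is a map $t\mapsto\gamma_t$ from an interval into $\mathcal S$ that is continuously differentiable in every norm $\sum_{|j|\le k}\|D^j\cdot\|_\infty$, with $\dot\gamma_t\succ0$ and $\Pi(\gamma_t)=0$.

The vectors $\lambda$ with $\lambda\cdot G\equiv0$ form a subspace. For them $\mathbb E[\lambda\cdot f(W)\mid Y,Z]=0$, so they impose no restriction. Whenever (2.2) holds, we replace $f$ by its coordinates in the orthogonal complement. Then

$$\text{for every }\lambda\ne0\text{ there is }y\text{ with }\mathbb P(\lambda\cdot G(y,Z)>0)>0.\tag{A.1}$$

If no coordinate remains, all conditions on $\Pi$ are void and the arguments apply without corrections.

**Proof of Theorem 2.1.** Clearly (i) implies (ii).

*(ii) implies (iv).* Let $\lambda\cdot G\le0$. By (2.1), the nonpositive variable $\lambda\cdot G(\varphi(Z,q),Z)$ has mean zero. Thus $\mathbb E[\lambda\cdot f(W)1\{V\le q\}\mid Z]=0$ for every $q$, and so $\mathbb E[\lambda\cdot f(W)\mid V,Z]=0$. Since $Y$ is a function of $(V,Z)$, we get $\lambda\cdot G\equiv0$.

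*(iii) implies (iv).* Let $\lambda\cdot G\le0$, so that $\mathbb E[\lambda\cdot f(W)\mid Z]=0$. Let $h(dy,z)$ be the Stieltjes measure of $h(\cdot,z)$. Fubini's theorem gives

$$\mathbb E[\lambda\cdot f(W)h(Y,Z)\mid Z]=-\int\lambda\cdot G(y,Z)\,h(dy,Z)\ge0.$$

The left side has mean zero. The measure $h(dy,Z)$ has full support and $G$ is continuous in $y$. Hence $\lambda\cdot G\equiv0$.

*(iv) implies (i) and (iii).* By Lemma A.5, regular functions exist. Start from any finite $\prec$-increasing chain of them. The same lemma extends it to a chain $(a_j)_{j\in\mathbb Z}$ with $a_j(Z)\to\pm\infty$ in probability as $j\to\pm\infty$. By monotonicity, the convergence is almost sure.

Fix a local path through each $a_j$, as in Lemma A.3(iii). Lemma A.6 joins each local path to the next. Concatenation gives a path $(\gamma_t)_{t\in\mathcal I}$ on an open interval that passes through every $a_j$.

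For $P_Z$-almost every $z$, the map $t\mapsto\gamma_t(z)$ is an increasing homeomorphism of $\mathcal I$ onto $\mathbb R$. Let $T(\cdot,z)$ be its inverse, and write $T=T(Y,Z)$. Then

$$\mathbb E[f(W)1\{T\le t\}]=\Pi(\gamma_t)=0\qquad\text{for all }t\in\mathcal I,$$

so $\mathbb E[f(W)\mid T]=0$. This proves (iii) with $h=\arctan T(y,z)$, taking $h=\arctan y$ on the exceptional set of $z$.

The distribution function $F_T$ is continuous because $\mathbb P(Y=\gamma_t(Z))=0$. Its quantile function is therefore strictly increasing. Put

$$V=F_T(T),\qquad\varphi(z,q)=\gamma_{F_T^{-1}(q)}(z).$$

Then $V$ is uniform, $Y=\varphi(Z,V)$ almost surely, and $\varphi$ is a smooth solution. The derivative $F_T'(t)=\mathbb E[p(\gamma_t(Z)\mid Z,W)\dot\gamma_t(Z)]$ is continuous, and it is positive if $p$ is. This gives the last assertion.

For later use, let $a$ be a member of the initial chain and $q_a=\mathbb P(Y\le a(Z))$. By construction,

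$$\varphi(\cdot,q)\le a\ \text{ if }q\le q_a,\qquad\varphi(\cdot,q)\ge a\ \text{ if }q>q_a.\tag{A.2}$$

∎

**Proof of Corollary 2.2.** Part (ii) follows from the observation after Theorem 2.1.

For (i), every nonzero centered function of $W$ is a positive multiple of $\pi_1(W)-\pi_2(W)$, where $\pi_i\ge0$ and $\mathbb E\pi_i(W)=1$. Conversely, every such difference is centered. Let $Q_i$ be the law of $(Y,Z)$ under $\pi_i\,dP$. The premise of (2.2) says that

$$Q_1(Y\le y,Z\in A)\le Q_2(Y\le y,Z\in A)\qquad\text{for all }y,A.$$

This is equivalent to equal $Z$-marginals together with conditional dominance. The conclusion of (2.2) says that $Q_1=Q_2$. Under linear independence, equal $Z$-marginals force equal mixing weights. ∎

**Proof of Theorem 2.3.** One inclusion is clear. For the other, fix $K\in\mathcal K_f$.

Kernels are bounded by one. By density in $L^1(\mu)$, it suffices to treat finitely many functions $\beta(y,z)1\{q\le t\}$ with $\beta\ge0$ and $\int\beta\,dy\,dP_Z=1$. We include the density of $Y$ given $Z$ among the $\beta$. For each $\beta$ define

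$$\Lambda(a)=\mathbb E\int_{-\infty}^{a(Z)}\beta(y,Z)\,dy,\qquad\Lambda_K(q)=\mathbb E\int\beta(y,Z)K(y,Z,q)\,dy.$$

Extend the nondecreasing function $\Lambda_K$ by $0$ for $q\le0$ and by $1$ for $q\ge1$.

Fix $J\ge2$ and put $\varepsilon=1/(2J)$. We claim that there are regular $b_1\prec\dots\prec b_{J-1}$ with

$$|\Lambda(b_j)-\Lambda_K(j/J)|\le1/J\qquad\text{for each }j\text{ and each }\beta.\tag{A.3}$$

Fix regular $a_1\prec\dots\prec a_{J-1}$, using Lemma A.5. For a large integer $M$ and $1\le i\le M$, put

$$c_{ij}^0(z)=\sup\{y:K(y,z,j/J)>(i-1/2)/M\}\in[-\infty,\infty].$$

These functions are Borel and nondecreasing in $j$. For each $z$, the average $M^{-1}\sum_i1\{y\le c_{ij}^0(z)\}$ is within $1/M$ of $K(y,z,j/J)$, except at finitely many $y$.

Truncate the $c^0_{ij}$ at a large level. Then approximate $c^0_{i1}$ by an element of $\mathcal S$, and the increments in $j$ by elements $\succ0$. This gives $c_{i1}\prec\dots\prec c_{i,J-1}$ in $\mathcal S$ with

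$$\Big|\frac1M\sum_i\Pi(c_{ij})\Big|\le\frac{1+\mathbb E|f(W)|}M,\qquad\Big|\frac1M\sum_i\Lambda(c_{ij})-\Lambda_K(j/J)\Big|\le\frac2M.$$

For large $M$, Lemma A.3(iv) gives spanning $a_1'\prec\dots\prec a_{J-1}'$ with

$$\varepsilon\Pi(a_j')+\frac{1-\varepsilon}M\sum_i\Pi(c_{ij})=0.$$

These are $J-1$ balanced, spanning mixtures with common weights and strictly ordered components. Lemma A.4 applies the same partitions of unity to all of them. The resulting regular functions $b_j$ are therefore strictly ordered for large $N$. Their error in (A.3) is at most $\varepsilon+2/M+o(1)$, which proves the claim.

Construct a smooth solution $\varphi$ from the chain $(b_j)$, as in Theorem 2.1. When $\beta$ is the conditional density, (A.3) reads $|q_{b_j}-j/J|\le1/J$. Hence (A.2) and (A.3) give, for every $\beta$,

$$\Lambda_K(q-2/J)-1/J\le\Lambda(\varphi(\cdot,q))\le\Lambda_K(q+2/J)+1/J.$$

Consequently $\int_0^1|\Lambda(\varphi(\cdot,q))-\Lambda_K(q)|\,dq\le5/J$. Let $J\to\infty$. ∎

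We shall use the following interpolation fact twice. Set $K=0$ at $q=0$ and $K=1$ at $q=1$, and interpolate linearly between the knots $j/J$. By monotonicity, $\int_0^1K\,dq$ changes by at most $1/J$ at every $(y,z)$. Since $|r_P|\le1/2$, the value $\xi_P(K)$ changes by at most $6/J$.

**Proof of Theorem 2.4.** *Necessity.* Every $Q\in\mathcal M(x)$ has $\Delta_x(Q)=0$, as its kernel $K_\varphi$ shows. By Lemma A.7, any limit $P$ has $\xi^*(P)\le x$.

*Part (ii).* Choose a kernel $K$ feasible in (2.4), with $\xi_P(K)<x$ if $x<1$. By the interpolation fact, we may take it piecewise linear in $q$ with knots $j/J$.

By Assumptions 1 and 2, $P$ is dominated by $(dy\otimes P_Z)\otimes P_W$. It therefore has a density with respect to $P_{YZ}\otimes P_W$. Average this density in $w$ over the cells of a finite partition, and call the resulting law $P_0$. By martingale convergence, the partition can be chosen to make $\|P-P_0\|$ arbitrarily small. The law $P_0$ has marginals $P_{YZ}$ and $P_W$, and $K$ remains feasible under it.

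Let $A_0,\dots,A_m$ be the cells of positive probability, and put $f_i=1_{A_i}-P_W(A_i)$ for $1\le i\le m$. The covariance matrix $\Sigma$ of $f(W)$ is invertible. The space $\mathcal S$ is dense in $L^2(P_Z)$, which is infinite dimensional. We can therefore choose $u_1,\dots,u_m\in\mathcal S$ that are linearly independent in $L^2(P_Z)$ and orthogonal to the constants and to all $\mathbb E[K(Y,Z,j/J)\mid Z]$. After scaling,

$$dP_1=\big(1+u(z)\cdot f(w)\big)\,dP_{YZ}\,dP_W$$

is a probability law with the same two marginals, under which $K$ is feasible.

Let $P_t=(1-t)P_0+tP_1$. Its conditional density of $Y$ given $(z,w)$ is an average of the densities $p(\cdot\mid z,w')$, so Assumption 1 holds. Moreover,

$$\mathbb E_{P_t}[f(W)\mid Z]=(1-t)\,\mathbb E_{P_0}[f(W)\mid Z]+t\,\Sigma u(Z).$$

The Gram determinant of these coordinates is a polynomial in $t$ that is nonzero at $t=1$. Thus (2.2) holds under $P_t$ for all sufficiently small $t>0$.

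The functional $\xi_P$ depends on $P$ only through $P_{YZ}$. Apply Theorem 2.3 under $P_t$, with $\psi$ equal to $r_P$ times the density of $Y$ given $Z$. It gives a smooth solution with $\xi(V\mid Z)\le x$. Its disturbance is a function of $(Y,Z)$ and is independent of the cell of $W$. Under $P_t$, the instrument is independent of $(Y,Z)$ given its cell. Hence $V$ is independent of $W$, and $P_t\in\mathcal M(x)$. Also $\|P_t-P\|\le\|P_0-P\|+t$.

Suppose $P\in\mathcal P(s,L')$. The law $P_0$ arises by redrawing $W$ within its cell, which does not increase total variation distances. So $P_0\in\mathcal P(s,L')$. The law $P_1$ satisfies the Hölder condition with some finite constant. Therefore $P_t\in\mathcal P(s,L)$ for small $t$.

*The remaining case $\xi^*(P)=x<1$.* For small $t>0$, part (ii) gives a law in $\mathcal M(x/(1-t)^2)$ within $t$ of $P$. With probability $t$, replace its disturbance by an independent uniform variable and recompute $Y$. Conditions *(a.1)–(a.3)* persist, and $\xi(V\mid Z)$ is multiplied by $(1-t)^2$. The new law is in $\mathcal M(x)$ and within $2t$ of $P$. ∎

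**Proof of Proposition 2.5.** If $K$ is feasible in (2.4), then $h=1-\int_0^1K\,dq$ is admissible for $\kappa(P)$, and $12\,\mathbb E[r_Ph]=1-\xi_P(K)$.

Conversely, let $h$ be admissible. Put $K=2q(1-h)$ for $q\le1/2$ and $K=1-2(1-q)h$ for $q>1/2$. This kernel is feasible and $\int_0^1K\,dq=3/4-h/2$. Hence $1-\xi_P(K)=6\,\mathbb E[r_Ph]$, which proves the inequalities.

Finally, let $Y'$ be a conditionally independent copy of $Y$ given $Z$. For bounded $h$ nondecreasing in $y$,

$$4\,\mathbb E[r_Ph]=\mathbb E|h(Y,Z)-h(Y',Z)|.$$

This vanishes exactly when $h(Y,Z)$ is a function of $Z$. An affine rescaling of $h$ gives the last claim. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Write $K=\int_0^11\{K>u\}\,du$. For fixed $(z,q,u)$, the set $A=\{y:K(y,z,q)>u\}$ is a lower half-line, possibly empty or all of $\mathbb R$. By (2.3),

$$\frac{1-\xi_P(K)}6=\int_0^1\!\!\int_0^1\mathbb E[\pi_A(1-\pi_A)]\,du\,dq.\tag{A.4}$$

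Let $\bar P$ have marginal $P_Z$, with $P_{YW|Z=z}$ replaced by its average over the cube containing $z$. The conditional laws move by at most $L\ell^{-s}$. By (A.4), so does each term of the maximum in (3.1), uniformly in $K$. Under $\bar P$, averaging $K$ over each cube changes neither term. Hence

$$|\Delta_x(P)-\Delta_x(P_\ell)|\le L\ell^{-s},$$

where $P_\ell$ is the law obtained by replacing $Z$ with the center of its cube.

Let $\hat P_\ell$ be the empirical version of $P_\ell$, and put

$$D=\sum_C\sup_{y,w}\big|(\hat P_\ell-P_\ell)(Y\le y,\,Z\in C,\,W\le w)\big|.$$

By taking limits, each summand also bounds the errors for open half-lines and infinite arguments. Passing from $P_\ell$ to $\hat P_\ell$ changes the first term in (3.1) by at most $2D$. A cube contributes $a-a^2/p$ to the expectation in (A.4), where $p$ is its probability and $a$ is the probability of $\{Y\in A,Z\in C\}$. Both partial derivatives of this function are bounded by one on $\{0\le a\le p\}$. So the second term also changes by at most $2D$.

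The program defining $T_n(x)$ is (3.1) at $\hat P_\ell$, restricted to kernels that are piecewise linear with knots $j/n$. Here we use $\sum_i\hat r_i=0$. Interpolation does not increase the first term, and it changes the second by at most $1/n$. Therefore

$$\sup_x|T_n(x)-\Delta_x(P)|\le L\ell^{-s}+2D+1/n.\tag{A.5}$$

Symmetrization gives $\mathbb ED\le2\,\mathbb E\hat D$. Changing one observation and its sign changes $D-2\hat D$ by at most $6/n$. The inequality of McDiarmid (1989) then yields $\mathbb P(D>2\hat D+t)\le e^{-nt^2/18}$. Together with (A.5), this proves the first assertion.

Lower orthants form a VC class. For $N$ fixed points, the expected supremum of the absolute signed sum over this class is at most $C_1\sqrt N$, with $C_1$ depending only on $d_w$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Summing over cubes and applying the Cauchy–Schwarz inequality gives $\mathbb E\hat D\le C_1(\ell^{d_z}/n)^{1/2}$. Thus

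$$\mathbb E\big[c_n+|T_n(x)-\Delta_x(P)|\big]\le C_0\,n^{-s/(2s+d_z)}.$$

On the event $T_n(x)\le c_n$, the variable in brackets is at least $\Delta_x(P)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.2.** We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

*A family of laws.* Choose $a$ with $1/(2s+d_z)<a<\gamma/s$. In this proof put $\ell=\lceil n^a\rceil$, $k=\ell^{d_z}$ and $\delta=c_0\ell^{-s}$. Let $\phi$ be a nonzero Lipschitz function on the unit cube with $|\phi|\le1$ that vanishes on the boundary and is odd about the center. Let $\phi_C$ be its copy on the cube $C$, obtained by rescaling the argument. For $\theta_C\in[-1,1]$, put $\vartheta=\sum_C\theta_C\phi_C$.

Let $R$ and $Z$ be independent and uniform, and let $Y=\Phi^{-1}(R)$, where $\Phi$ is the standard normal distribution function. Let $W\in\{-1,1\}$ satisfy

$$\mathbb E[W\mid Y,Z]=\delta\{c(2R-1)+\vartheta(Z)\},$$

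with $c\in(0,1]$ chosen below. If $d_w>1$, append zeros to $W$. For small $c_0\le1/4$, these laws belong to $\mathcal P(s,L)$ and satisfy Assumption 1. Write $v=\mathbb E|\vartheta(Z)|$.

If $v\ge2c/x$, put $\beta=(2-x)c/(xv)\le1$ and

$$K=\Big(1-\frac x2\Big)1\{\Phi(y)\le q\}+\frac x2\big\{q+\beta q(1-q)\operatorname{sgn}\vartheta(z)\big\}.$$

This is a kernel with $\mathbb EK=q$ and $\xi_P(K)=x/2$. Moreover,

$$\mathbb E[WK]=\delta q(1-q)\{-(1-x/2)c+x\beta v/2\}=0.$$

Since $\mathbb E[W\mid Z]$ is not identically zero, Theorem 2.3 gives $P\in\mathcal M(x)$.

Suppose instead that $v\le c(1-x)/12$. Let $e$ be the maximum in (3.1) for an arbitrary kernel. Since $W=1-2\cdot1\{W\le-1\}$, we have

$$-3e\le\int_0^1\mathbb E[W(K-q)]\,dq\le\delta\Big\{\frac{c(\xi_P(K)-1)}6+v\Big\}\le e-\frac{\delta c(1-x)}{12}.$$

Hence $\Delta_x(P)\ge\delta c(1-x)/48$, which exceeds $n^{-\gamma}$ for large $n$.

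*Two priors.* The quantity $n\delta^2/k$ decays as a power of $n$. Fix $J$ with $k(4n\delta^2/k)^{J/2}\to0$. Let $l_0,\dots,l_J$ be the Lagrange polynomials for the nodes $j/J$, and write $[t]$ for the point mass at $t$. The signed measure

$$[\varepsilon^2]-\sum_{j=0}^Jl_j(\varepsilon^2)\,[j/J]$$

annihilates polynomials of degree at most $J$. Here $l_0(\varepsilon^2)=1+O(\varepsilon^2)$, and $l_j(\varepsilon^2)=O(\varepsilon^2)$ for $j\ge1$. Normalize the positive and negative parts, and map $t$ to $\pm\sqrt t$ with a random sign. This gives laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $J$ moments agree. Their absolute first moments are $\mu_0=\varepsilon+O(\varepsilon^2)$ and $\mu_1=O(\varepsilon^2)$.

Fix $\varepsilon$ so that $\mu_1<x(1-x)\mu_0/48$, and put $c=x\mu_0\|\phi\|_1/4$. Draw the $\theta_C$ independently from $\nu_i$. Then $v\to\mu_i\|\phi\|_1$ in probability. With probability tending to one, the first prior produces a null law and the second a separated alternative.

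*Indistinguishability.* Condition on all $(Y_i,Z_i)$, whose law is the same under both priors. The instruments in different cubes are then independent. Relative to $\theta_C=0$, the likelihood ratio in cube $C$ is $\prod_{i:Z_i\in C}(1+\theta_Cu_i)$, where

$$u_i=\frac{\delta W_i\phi_C(Z_i)}{1+\delta cW_i(2R_i-1)}.$$

Under $\theta_C=0$, the $u_i$ are independent, centered and bounded by $2\delta$. Expand the product and integrate over $\theta_C$. Terms of degree at most $J$ cancel between the two priors, and distinct products of the $u_i$ are orthogonal. With $N_C$ observations in the cube, the conditional total variation distance is therefore at most

$$\Big\{\sum_{j>J}\binom{N_C}j(2\delta)^{2j}\Big\}^{1/2}.$$

Now sum over cubes and use $\mathbb E\binom{N_C}j\le(n/k)^j$. The distance between the two laws of the sample is at most $k\{\sum_{j>J}(4n\delta^2/k)^j\}^{1/2}\to0$. The average power under the second prior is thus at most $\alpha+o(1)$. ∎

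### A.3 Technical assertions

Assumption 1 is maintained in Lemmas A.1–A.6. The first lemma is a standard form of purification.

**Lemma A.1.** *Let $\nu$ be a probability measure on a compact interval $\mathcal U$. There are $\omega_N\in\mathcal S$ with values in $\mathcal U$ such that*

$$\sup_\sigma\Big|\mathbb EH(\sigma,\omega_N(Z),Z)-\int\mathbb EH(\sigma,u,Z)\,\nu(du)\Big|\to0$$

*whenever $\sigma$ ranges over a compact metric space, $H$ is measurable in $z$ and continuous in $(\sigma,u)$, and $\mathbb E\sup_{\sigma,u}|H(\sigma,u,Z)|<\infty$.*

*Proof.* Since $P_Z$ has no atoms, there is a Borel function $\tilde\omega_N$ with conditional law $\nu$ on each dyadic cube of side $2^{-N}$ and positive probability. Choose a $\mathcal U$-valued $\omega_N\in\mathcal S$ with $\mathbb E|\omega_N(Z)-\tilde\omega_N(Z)|\le1/N$.

The convergence holds for $H=1_A(z)k(u)$, with $A$ a dyadic cube and $k$ Lipschitz. These functions span a dense subspace of $L^1(P_Z;C(\mathcal U))$, on which all the functionals involved have norm at most one. The functionals therefore converge uniformly on compact subsets of that space. By dominated convergence, the family $\{H(\sigma,\cdot,\cdot)\}$ is such a subset. ∎

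**Lemma A.2.** *Let $\mathcal I$ be a compact interval and $\mathcal B\subset\mathbb R^m$ a closed ball around zero. Suppose $F_N\to F$ in $C^1(\mathcal I\times\mathcal B;\mathbb R^m)$, $F(t,0)=0$ and $\|\partial_\theta F-I_m\|\le1/4$. For large $N$, the equation $F_N(t,\theta)=0$ has a unique solution $\theta_N(t)\in\mathcal B$, and $\theta_N\to0$ in $C^1(\mathcal I)$.*

*Proof.* For large $N$, the map $\theta\mapsto\theta-F_N(t,\theta)$ is a contraction of $\mathcal B$ with constant $1/2$. Its fixed point satisfies $|\theta_N(t)|\le2|F_N(t,0)|$, which tends to zero uniformly. By the implicit function theorem, $\dot\theta_N=-(\partial_\theta F_N)^{-1}\partial_tF_N$ at $(t,\theta_N(t))$. This tends to zero uniformly because $\partial_tF(t,0)=0$. ∎

**Lemma A.3.** *(i) The spanning property persists under small uniform perturbations.*

*(ii) If $(p_i,c_i)$ is spanning, every vector in $\mathbb R^m$ equals $\sum_ip_i\mathbb E[g(c_i(Z),Z)u_i(Z)]$ for some $u_i\in\mathcal S$ with $u_i\succ0$.*

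*(iii) If $a$ is regular, there is a path $(a_t)$ of regular functions, defined near $t=0$, with $a_0=a$.*

*(iv) If $a$ is regular, then for all small $v\in\mathbb R^m$ there is a spanning $a^v\in\mathcal S$ with $\Pi(a^v)=v$, and $\|a^v-a\|_\infty\to0$ as $v\to0$.*

*Proof.* Part (i) follows from dominated convergence and compactness of the unit sphere.

The vectors in (ii) form a convex cone. If it were not $\mathbb R^m$, it would lie in a half-space $\{v:\lambda\cdot v\le0\}$ with $\lambda\ne0$. Indicators of Borel sets are bounded almost sure limits of admissible $u_i$. We would obtain $\lambda\cdot g(c_i(Z),Z)\le0$ for every $i$, which contradicts spanning.

For regular $a$, part (ii) gives $u\succ0$ and $e\in\mathcal S^m$ with

$$\mathbb E[g(a(Z),Z)u(Z)]=0,\qquad\mathbb E[g(a(Z),Z)e(Z)^\top]=I_m.\tag{A.6}$$

The implicit function theorem solves $\Pi(a+tu+\theta(t)\cdot e)=0$ with $\theta(0)=\dot\theta(0)=0$. Together with (i), this gives (iii). The inverse function theorem applied to $\theta\mapsto\Pi(a+\theta\cdot e)$ gives (iv). ∎

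The next lemma converts a mixture into one smooth function without losing exact balance.

**Lemma A.4.** *Let $(p_i,c_i)_{i\le M}$ be balanced and spanning. There are nonnegative $\phi_{iN}\in\mathcal S$ that sum to one and depend only on the weights and on $P_Z$, and for large $N$ there are regular functions $a_N$, such that*

$$\Big\|a_N-\sum_i\phi_{iN}c_i\Big\|_\infty\to0,\qquad\mathbb EH(a_N(Z),Z)\to\sum_ip_i\,\mathbb EH(c_i(Z),Z).$$

*The second limit holds for every Borel $H$ that is continuous in $y$ and satisfies $\mathbb E\sup_{|y|\le B}|H(y,Z)|<\infty$ for all $B$.*

*Proof.* Let $\nu$ put mass $p_i$ at the point $i$. Let $(\chi_i)$ be a smooth partition of unity on $[1,M]$ with $\chi_i(i)=1$. Take $\omega_N$ from Lemma A.1 and put $\phi_{iN}=\chi_i(\omega_N)$. By Lemma A.3(ii), choose $e_i\in\mathcal S^m$ with $\sum_ip_i\mathbb E[g(c_i(Z),Z)e_i(Z)^\top]=I_m$. Define

$$a_N^\theta=\sum_i\phi_{iN}\,(c_i+\theta\cdot e_i).$$

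Apply Lemma A.1 to the integrand of $\Pi(a_N^\theta)$ and to its derivative in $\theta$. It shows that $\Pi(a_N^\theta)\to\sum_ip_i\Pi(c_i+\theta\cdot e_i)$ in $C^1$ on a small ball. Lemma A.2, with no dependence on $t$, gives $\theta_N\to0$ with $\Pi(a_N^{\theta_N})=0$. Put $a_N=a_N^{\theta_N}$.

The limit for $H$ follows from the uniformity in $\theta$ in Lemma A.1. For $H=(\lambda\cdot g)_+$ it is also uniform over $|\lambda|=1$. Hence $a_N$ is spanning for large $N$. ∎

**Lemma A.5.** *Under (A.1) a regular function exists. For every regular $a$, every $B>0$ and every $\varepsilon\in(0,1)$, there are regular $b^-\prec a\prec b^+$ with*

$$\mathbb P(b^+(Z)\le B)\le2\varepsilon,\qquad\mathbb P(b^-(Z)\ge-B)\le2\varepsilon.$$

*Proof.* For each $\lambda\ne0$, some $y$ satisfies $\mathbb E(\lambda\cdot g(y,Z))_+>0$. Otherwise integration in $y$ would contradict (A.1). By compactness of the sphere, finitely many constants $y_1,\dots,y_J$ form a spanning family.

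Next, the convex cone generated by $\Pi(\mathcal S)$ is $\mathbb R^m$. To see this, fix $\lambda\ne0$ and take $y$ from (A.1). The function equal to $y$ on $\{z:\lambda\cdot G(y,z)>0\}$ and to $-\infty$ elsewhere has $\lambda\cdot\Pi>0$. It is an almost sure limit of elements of $\mathcal S$. So the cone lies in no half-space.

We can therefore write $-\sum_j\Pi(y_j)$ as a nonnegative combination of finitely many $\Pi(c_i)$ with $c_i\in\mathcal S$. After normalizing the weights, the $y_j$ and $c_i$ form a balanced, spanning mixture. Lemma A.4 gives a regular function.

Now let $a$ be regular, and take a regular $a_t\succ a$ from Lemma A.3(iii). For constants $B'\to\infty$ we have $\Pi(B')\to\mathbb Ef(W)=0$. For sufficiently large $B'>\max(B+1,\sup a)$, Lemma A.3(iv) applied to $a_t$ gives a spanning $a'\succ a$ with

$$\varepsilon\Pi(a')+(1-\varepsilon)\Pi(B')=0.$$

Apply Lemma A.4 to this mixture with $H(y)=\min\{1,(B+1-y)_+\}$. For large $N$ it yields $b^+$. The construction of $b^-$ is symmetric, since $\Pi(-B')\to0$. ∎

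The last step fills the space between two regular functions. Each $z$ crosses that space in a short time, and different values of $z$ cross at different times. At any moment only a small fraction is in transit, so its effect on the moments can be corrected without destroying monotonicity.

**Lemma A.6.** *Let $a\prec b$ be regular, with local paths $(a_t)$ and $(b_t)$ from Lemma A.3(iii). For some $\tau>0$ there is a path $(\gamma_t)_{0\le t\le\tau}$ with $\gamma_t=a_t$ for $t\le\tau/4$ and $\gamma_t=b_{t-\tau}$ for $t\ge3\tau/4$.*

*Proof.* Let $e_a$ and $e_b$ satisfy the second equation of (A.6) at $a$ and at $b$. For $0\le t\le\tau$ and $\theta$ in a closed ball $\mathcal B$ around zero, put

$$A_t^\theta=a_t+\theta\cdot e_a,\qquad B_t^\theta=b_{t-\tau}+\theta\cdot e_b.$$

Choose $\tau$ and $\mathcal B$ so small that the following hold throughout:

- $A_t^\theta\le B_t^\theta$;
- $\dot a_t$ and $\dot b_{t-\tau}$ are bounded below by a constant $c>0$;
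- $\partial_\theta\Pi(A_t^\theta)$ and $\partial_\theta\Pi(B_t^\theta)$ are within $1/4$ of $I_m$.

The function

$$Q(t,\theta,v)=\Pi\big((1-v)A_t^\theta+vB_t^\theta\big)$$

is continuously differentiable on $[0,\tau]\times\mathcal B\times[0,1]$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\nu$ have a smooth density $k$ on $\mathbb R$, supported in $\mathcal U=[\tau/4,\tau/2]$, with distribution function $\bar k$. Take $\omega_N$ from Lemma A.1. For $0<\eta<\tau/4$, define

$$\Gamma_t^\theta(z)=A_t^\theta(z)+\chi\Big(\frac{t-\omega_N(z)}\eta\Big)\big(B_t^\theta(z)-A_t^\theta(z)\big).$$

Fix $\eta$, and apply Lemma A.1 to the integrand of $\Pi(\Gamma_t^\theta)$ and to its derivatives in $(t,\theta)$. As $N\to\infty$, the map $(t,\theta)\mapsto\Pi(\Gamma_t^\theta)$ converges in $C^1$ to

$$\begin{aligned}F_\eta(t,\theta)&=\int Q\Big(t,\theta,\chi\Big(\frac{t-u}\eta\Big)\Big)k(u)\,du\\&=(1-\bar k(t))\,Q(t,\theta,0)+\bar k(t-\eta)\,Q(t,\theta,1)+\eta\int_0^1Q(t,\theta,\chi(v))\,k(t-\eta v)\,dv.\end{aligned}$$

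The second expression contains no factor $1/\eta$. It shows that, as $\eta\to0$, the function $F_\eta$ converges in $C^1$ to

$$F(t,\theta)=(1-\bar k(t))\,\Pi(A_t^\theta)+\bar k(t)\,\Pi(B_t^\theta).$$

We have $F(t,0)=0$ and $\|\partial_\theta F-I_m\|\le1/4$. Choose first $\eta$ small and then $N$ large. Lemma A.2 gives a unique $\theta(t)$ with $\Pi(\Gamma_t^{\theta(t)})=0$, and its $C^1$ norm is as small as we wish. In particular, we may assume that $|\dot\theta\cdot e_a|$ and $|\dot\theta\cdot e_b|$ are at most $c/2$.

Put $\gamma_t=\Gamma_t^{\theta(t)}$. With $\chi$ and $\chi'$ evaluated at $(t-\omega_N)/\eta$,

$$\dot\gamma_t=(1-\chi)(\dot a_t+\dot\theta\cdot e_a)+\chi\,(\dot b_{t-\tau}+\dot\theta\cdot e_b)+\frac{\chi'}\eta\big(B_t^{\theta(t)}-A_t^{\theta(t)}\big)\ge\frac c2.$$

Thus $(\gamma_t)$ is a path. For $t\le\tau/4$ we have $\Gamma_t^\theta=A_t^\theta$, and for $t\ge3\tau/4$ we have $\Gamma_t^\theta=B_t^\theta$. In both ranges $\theta=0$ solves the equation, so uniqueness gives $\theta(t)=0$. ∎

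**Lemma A.7.** *For arbitrary laws $P$ and $Q$, $|\Delta_x(P)-\Delta_x(Q)|\le6\|P-Q\|$. Moreover, $\Delta_x(P)=0$ if and only if $\xi^*(P)\le x$.*

*Proof.* The first term in (3.1) changes by at most $\|P-Q\|$. By the triangle inequality,

$$\mathbb E_P|r_P-r_Q|\le\mathbb E_P\|P_{Y|Z}-Q_{Y|Z}\|\le2\|P-Q\|.$$

Hence $|\xi_P(K)-\xi_Q(K)|\le36\|P-Q\|$ for every $K$, which proves the first claim.

If $\xi^*(P)\le x$, then clearly $\Delta_x(P)=0$. Conversely, take kernels $K_N$ along which the maximum in (3.1) tends to zero. A subsequence converges weakly in $L^2(P\otimes dq)$. By Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. The maximum is convex in $K$, so it still tends to zero along these combinations.

Their pointwise upper limit $K$ is a kernel with $\xi_P(K)\le x$. For almost every $q$ it satisfies

$$\mathbb E[K(Y,Z,q)1\{W\le w\}]=q\,\mathbb P(W\le w)\qquad\text{for all }w.$$

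The left side is nondecreasing in $q$, so the identity holds for every $q$. Thus $K$ is feasible in (2.4), and $\xi^*(P)\le x$. ∎
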